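# The Capacity of the Symmetric Gaussian Multicast Channel with Many Weakly Cooperating Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common message is sent to $K$ full-duplex receivers, all at signal-to-noise ratio (SNR) $P$. They cooperate over non-orthogonal links of equal phase and equal SNR $s$. We prove that, as $K\to\infty$ with $P$ fixed and $K^2s\to\lambda$, the capacity tends to
$$\max_{0\le\rho\le1}\log\Big(1+(1-\rho^2)(\sqrt P+\rho\sqrt\lambda)^2\Big).$$
In the scheme that attains this limit, every receiver decodes the current message, subtracts it, and forwards a residual made of future messages. Gaussian compress-forward gains nothing from cooperation in this limit, and linear relaying with identical filters attains at most half of the pre-log in $\lambda$. For every fixed $K\ge2$, we also show that the capacity gain as $s\to0$ lies, to first order, between $K(K-1)s/(1+P)$ and $K^2s/(1+P)$. For $K=3$, the lower bound is more than six times the first-order gain of the Gaussian interactive scheme of Exposito, Yang and Gresset.

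## I. Introduction

Users who request the same content can help each other over device-to-device links. When one has a better channel than the others, it can decode first and then beamform with the transmitter. In a small cluster far from the transmitter, however, all users have the same SNR and none is a natural first decoder.

Exposito, Yang and Gresset [1] studied this multicast channel (MC) with three receivers. In their fully interactive scheme (3FC), two receivers use compress-forward (CF) toward the third, which then starts a chain of decode-forward (DF) steps. Their numerical results improve on noisy network coding (NNC) when the main channel is asymmetric, and coincide with NNC when it is symmetric. They also outline an extension to $K$ receivers. We ask how far their rates can be improved in the symmetric case.

CF and DF originate in [2] and were extended to networks in [3]. NNC [4] and distributed DF [5] are guaranteed to reach the cutset bound only within a gap linear in the number of nodes. For two receivers with orthogonal cooperation links, there are results on CF [6], multi-round amplify-forward (AF) [7], approximate capacity [8], and the optimality of DF [9]. For the single Gaussian relay with nonzero gains, the cutset bound is strictly loose [10]. Large multicast networks were studied in [11] under fading, half-duplex operation and a sum-power constraint.

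The closest capacity result is that of Gastpar and Vetterli [12], who showed that AF through many relays can meet a cutset bound because the relay noises average out. Their relays need not decode. Here every relay must decode, and what it forwards comes back to it through the other relays.

We obtain the following results for equal main SNRs and equal cooperation gains.

1. A *decode-subtract-forward* (DSF) scheme meets the cutset bound as $K\to\infty$ with $P$ fixed and $K^2s$ bounded. This extends to a class of positive semidefinite gain matrices.
2. For every fixed $K$, a second scheme determines the first-order gain of weak cooperation within a factor $K/(K-1)$.
3. If $P$ is fixed and $s=K^{\alpha-2}$ with $\alpha>0$, the capacity is $\Theta(\log K)$, while Gaussian CF gives $O(\log\log K)$.

Several ingredients are known. Noise averaging is the idea of [12]. Superposing decoded and amplified layers was proposed for parallel relays in [13]. Our signal has geometrically weighted layers that are magnified at every step, which recalls [14] and the Cantor-set embedding of [15]. The second scheme is a form of dynamic DF [16], driven by the Gaussian fluctuations of the information density [17] instead of by fading. To our knowledge, the DSF recursion and the results above are new.

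Sec. II gives the model, Sec. III the schemes and bounds, and Sec. IV their evaluation. Sec. V lists what remains open. The longer proofs are in the appendices.

Logarithms are natural, $\mathscr C(x)=\log(1+x)$, $x^+=\max(x,0)$, and $[1:K]=\{1,\dots,K\}$. The all-ones vector is $\mathbf 1$, and $^*$ denotes conjugate transposition.

## II. System Model

We use the Gaussian model of [1] with $K\ge2$ receivers and main SNR $P>0$. At each instant,
$$Y_k=\sqrt P\,X+\sum_{l\ne k}H_{kl}X_l+Z_k,\qquad k\in[1:K],\tag{1}$$
where the noises are independent $\mathcal{CN}(0,1)$. The input $X$ depends only on the message, and $X_k$ depends only on past values of $Y_k$. Each node has energy at most $n$ over $n$ channel uses. The gains are constant and known everywhere. The capacity $C$ is the supremum of the rates at which all receivers can decode with vanishing error probability.

Receiver $k$ can add any multiple $H_{kk}X_k$ of its own input to its output. We may therefore choose the diagonal of $\mathbf H$ freely and include $l=k$ in (1).

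The network is *coherent* if the diagonal can be chosen so that $\mathbf H$ is Hermitian positive semidefinite and $\mathbf 1$ is an eigenvector for its largest eigenvalue $\beta>0$. We then set
$$\lambda=\beta^2,\qquad L=\beta/\max_kH_{kk}.$$
Here $\lambda$ is the SNR that the receivers would produce by beamforming a common signal, and $L$ is the effective number of neighbors of a receiver.

The *completely symmetric* network has $H_{kl}=\sqrt s$ for all $k,l$. It is coherent, with
$$\lambda=K^2s,\qquad L=K.$$
Another example is a ring with $H_{kl}=\sqrt s\,(1-d(k,l)/L)^+$, where $d$ is the cyclic distance and $L\le K/2$ is an integer. It has $\lambda=L^2s$.

Finally, define
$$\Gamma(P,\lambda)=\max_{0\le\rho\le1}(1-\rho^2)(\sqrt P+\rho\sqrt\lambda)^2.\tag{2}$$
The maximum is attained at
$$\rho=\frac{\sqrt{P+8\lambda}-\sqrt P}{4\sqrt\lambda}\in\Big(0,\frac1{\sqrt2}\Big).\tag{3}$$
Taking $\rho^2=1/2$ gives $\Gamma\ge\lambda/4$, and the Cauchy–Schwarz inequality gives $\Gamma\le P+\lambda$.

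## III. Proposed Scheme

### A. Presentation of the DSF scheme

Expression (2) suggests that each receiver should send a noisy copy of the transmitter's signal, with correlation $\rho$. The copies add coherently, and the factor $1-\rho^2$ accounts for what the receiver already knew. The difficulty is to provide these copies one block in advance without spending power on them.

Take $\rho$ from (3) and let
$$Q=(\sqrt P+\rho\beta)^2,\qquad \gamma=\frac{\rho^2}{1-\rho^2},\qquad c=\sqrt{\frac{\gamma}{\gamma+Q}}.$$
Let $V_j$ be the unit-power codeword of message $j$. In block $j$ the transmitter sends
$$\Theta_j=\sqrt{1-c^2}\,V_j+c\,\Theta_{j+1},\tag{4}$$
which contains a scaled copy of the whole signal of the next block.

Suppose that receiver $k$ enters block $j$ holding $O_{k,j}=\sqrt\gamma\,\Theta_j+N_{k,j}$, where $N_{k,j}$ is noise. It performs three steps.

1. It transmits $\sqrt{1-\rho^2}\,O_{k,j}$ and receives $Y_{k,j}$.
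2. It decodes $V_j$ from $U_{k,j}=c\,O_{k,j}+\sqrt{1-c^2}\,Y_{k,j}$.
3. It sets $O_{k,j+1}=U_{k,j}-\sqrt Q\,V_j$.

The last step leaves a noisy copy of $\sqrt\gamma\,\Theta_{j+1}$, so the procedure can be repeated. All receivers act alike and decode at the same time. The forwarded noise circulates and may grow, so the scheme restarts after $B$ messages.

**Proposition 1 (Coherent networks).** *For every coherent network and every integer $B\ge1$,*
$$\frac{B}{B(1+\varepsilon)+\lceil1/P\rceil}\;\mathscr C\!\left(\frac{\Gamma(P,\lambda)}{1+\varepsilon}\right)\le C\le\mathscr C(\Gamma(P,\lambda)),\tag{5}$$
*where $\varepsilon=B(1+\lambda)^B/L$.*

*Proof.* See Appx. A for the lower bound and Appx. B for the upper bound. ∎

### B. Special cases

**Corollary 1 (Many receivers).** *There is a constant $c_P$, depending only on $P$, such that every coherent network with $L\ge2$ satisfies*
$$0\le\mathscr C(\Gamma(P,\lambda))-C\le c_P\,\frac{\log^2(2+\lambda)}{\log L}.$$
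*In particular, the capacity of the completely symmetric network tends to $\mathscr C(\Gamma(P,\lambda))$ as $K\to\infty$ with $P$ fixed and $K^2s\to\lambda<\infty$.*

*Proof.* Let $B=\lfloor\log L/(2\log(2+\lambda))\rfloor$, and note that $\mathscr C(\Gamma)=O(\log(2+\lambda))$ for fixed $P$. If $B=0$, the claim follows from $C\ge0$. Otherwise $\varepsilon\le L^{-1/2}\log L$ and $1/B\le4\log(2+\lambda)/\log L$. By (5), the gap is at most $(\varepsilon+\lceil1/P\rceil/B)\,\mathscr C(\Gamma)+\varepsilon$, which has the stated order. ∎

The limit is at least $\mathscr C(\lambda/4)$, however small $P>0$ is. Thus a very weak transmitter can sustain a rate set by the power of the receivers, provided that there are enough of them.

**Corollary 2 (Scaling).** *In the completely symmetric network, fix $P$ and $\alpha>0$ and let $s=K^{\alpha-2}$. Then $C=\Theta(\log K)$.*

*Proof.* The cut around the transmitter gives $C\le\mathscr C(KP)$. The receivers can scale down their inputs, so we may apply (5) with $\lambda=K^{\min(\alpha,1)}$ and $B=1$. Then $\varepsilon\le2$ and $\Gamma\ge\lambda/4$. ∎

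### C. A fixed number of receivers

DSF needs many receivers to average the noise. For small $K$ we use the fact that their noise realizations differ. The transmitter sends a weak layer at a rate slightly too high to be decoded. Occasionally one receiver decodes it before the end of the block, and beamforms it for the remaining time. When this event is rare, two receivers almost never succeed together, so the help goes to those who need it.

**Proposition 2 (Weak cooperation).** *For the completely symmetric network with fixed $K\ge2$ and $P>0$, as $s\to0$,*
$$\frac{K(K-1)}{1+P}\,s-o(s)\le C-\mathscr C(P)\le\frac{K^2}{1+P}\,s.$$

*Proof.* The upper bound follows from (5) and $\Gamma\le P+K^2s$. See Appx. C for the lower bound. ∎

### D. Existing schemes

Consider the completely symmetric network. Let $R_{\rm CF}$ be the supremum of the rates satisfying, for some quantization variances $\Delta_k>0$,
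$$\begin{aligned}
R&\le\mathscr C(P+(K-1)s)-\sum_{k=2}^K\mathscr C(1/\Delta_k),\\
R&\le\mathscr C\Big(P+\sum_{k=2}^K\frac{P}{1+\Delta_k}\Big).
\end{aligned}\tag{6}$$
For $K=3$, these follow from two of the constraints in [1, Cor. 2], so $R_{\rm CF}$ bounds the Gaussian 3FC rate from above. No rate formula is given in [1] for $K>3$, and (6) is the $K$-receiver form of those two constraints. For every $K$, they are also two of the cuts of NNC [4] with Gaussian inputs and quantizers.

Let $R_{\rm lin}$ be the best rate when all receivers apply the same strictly causal linear filter. The filter may vary in time, the transmitter's code is arbitrary, and the power constraints need only hold in expectation.

**Proposition 3 (CF and linear relaying).** *In the completely symmetric network,*
$$R_{\rm CF}\le\mathscr C(P)+\frac{(K-1)P}{(1+P)(1+2P)}\,s,\tag{7}$$
$$R_{\rm CF}\le\mathscr C\big(P+P\,\mathscr C(P+Ks)\big),\tag{8}$$
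$$R_{\rm lin}\le\tfrac12\log(2+P)+\tfrac12\log(3+2P+4\lambda).\tag{9}$$

*Proof.* See Appx. D. ∎

By (7), the CF gain vanishes in the limit of Corollary 1. By (8), $R_{\rm CF}=O(\log\log K)$ in the setting of Corollary 2. By (9), $R_{\rm lin}\le\frac12\log\lambda+O(1)$ for fixed $P$ and large $\lambda$, whereas the limiting capacity is $\log\lambda+O(1)$.

## IV. Numerical Results

We take $P=10$, as in [1, Fig. 3(a)]. The table gives the limits as $K\to\infty$ with $K^2s=\lambda$, in bits per channel use.

| $\lambda$ | 0 | 10 | 30 | 60 | 100 |
|---|---|---|---|---|---|
| Optimal $\rho^2$ | 0 | 1/4 | 1/3 | 3/8 | 2/5 |
| $R_{\rm CF}$ | 3.459 | 3.459 | 3.459 | 3.459 | 3.459 |
| Capacity | 3.459 | 4.160 | 4.790 | 5.324 | 5.781 |

The convergence guaranteed by Corollary 1 is only logarithmic, so these values do not describe small clusters.

For $K=3$, Proposition 2 places the first-order capacity gain between $6s/11\approx0.545s$ and $9s/11\approx0.818s$ nats. The Gaussian 3FC gain is at most $20s/231\approx0.087s$. For general $K$ and $P$, the first-order capacity gain is at least $K(2+1/P)$ times that of $R_{\rm CF}$.

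## V. Summary and Discussion

Receivers with equal SNRs can obtain a beamforming gain, although none of them is statistically better placed to decode. In the completely symmetric network with many weak links, DSF closes the whole gap between CF and the cutset bound. For fixed $P$ and $\lambda$, its latency is $O(\log K)$ blocks, compared with $K$ blocks for the chain outlined in [1].

We have not determined the capacity for finite $K$, the exact constant between $K(K-1)$ and $K^2$, or the best rate of convergence in Corollary 1. Our results need equal main SNRs and aligned phases. They do not cover asymmetric main channels or links with random phases.

## Appendix A: Analysis of the DSF Scheme

*Codebook generation.* Blocks have length $n$. For each $j\in[1:B]$, draw $\lceil e^{nR}\rceil$ codewords with independent $\mathcal{CN}(0,1)$ entries, and let $V_j$ be the one selected by message $j$. Draw one more such sequence $\Theta_{B+1}$, and define $\Theta_B,\dots,\Theta_1$ by (4). Each $\Theta_j$ has independent $\mathcal{CN}(0,1)$ entries.

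*Initialization.* Let $b=\lceil1/P\rceil$. For $b$ blocks, the receivers are silent and the transmitter repeats $\sqrt{\gamma/(bP)}\,\Theta_1$. This has power less than one because $\gamma<1$. Each receiver sums its $b$ outputs and divides by $\sqrt b$. It obtains $O_{k,1}=\sqrt\gamma\,\Theta_1+N_{k,1}$, with independent unit-variance noises.

*Recursion.* It suffices to bound the probability of a first error, so we analyze the process in which every subtraction uses the correct codeword. Stack the $K$ receivers into vectors. Since $\sqrt{(1-\rho^2)\gamma}=\rho$ and $\mathbf H\mathbf 1=\beta\mathbf 1$,
$$\mathbf Y_j=\sqrt Q\,\Theta_j\mathbf 1+\sqrt{1-\rho^2}\,\mathbf H\mathbf N_j+\mathbf Z_j.$$
We have $c\sqrt\gamma+\sqrt{(1-c^2)Q}=\sqrt{\gamma+Q}$, and (4) reads $\sqrt{\gamma+Q}\,\Theta_j=\sqrt Q\,V_j+\sqrt\gamma\,\Theta_{j+1}$. Therefore
$$U_{k,j}=\sqrt Q\,V_j+\sqrt\gamma\,\Theta_{j+1}+N_{k,j+1},\tag{10}$$
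where
$$\mathbf N_{j+1}=\mathbf A\mathbf N_j+\sqrt{1-c^2}\,\mathbf Z_j,\qquad \mathbf A=c\mathbf I+\kappa\mathbf H,\qquad\kappa=\sqrt{(1-c^2)(1-\rho^2)}.$$
Thus $O_{k,j+1}$ has the required form. The noises are Gaussian, independent across the $n$ positions, and independent of the codebooks and messages.

*Noise variance.* Let $\mathbf\Phi_j$ be the covariance of $\mathbf N_j$ at one position. Then $\mathbf\Phi_1=\mathbf I$ and $\mathbf\Phi_{j+1}=\mathbf A\mathbf\Phi_j\mathbf A+(1-c^2)\mathbf I$. By induction,
$$\mathbf\Phi_{j+1}-\mathbf I=(\mathbf A^2-c^2\mathbf I)\sum_{i=0}^{j-1}\mathbf A^{2i}.$$
Put $g=c+\kappa\beta$. The Cauchy–Schwarz inequality gives $g^2\le1+\lambda$. For each eigenvalue $\mu\in[0,\beta]$ of $\mathbf H$, convexity gives
$$(c+\kappa\mu)^2-c^2\le(\mu/\beta)(g^2-c^2).$$
Hence $\mathbf\Phi_{j+1}-\mathbf I\preceq B(1+\lambda)^B\,\mathbf H/\beta$ for $j\le B$. Taking diagonal entries shows that every $N_{k,j}$ with $j\le B+1$ has variance at most $1+\varepsilon$.

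*Probability of error.* In (10), the last two terms are Gaussian and independent of codebook $j$. Receiver $k$ therefore sees a Gaussian channel of SNR at least
$$\frac{Q}{\gamma+1+\varepsilon}\ge\frac{(1-\rho^2)Q}{1+\varepsilon}=\frac{\Gamma}{1+\varepsilon}.$$
If $R<\mathscr C(\Gamma/(1+\varepsilon))$, all $KB$ decisions are correct with probability tending to one as $n\to\infty$.

*Power.* Append silent channel uses until the total length is $\lceil n(B(1+\varepsilon)+b)\rceil$. The mean energy is at most $n(B+b)$ at the transmitter and $nB(1+\varepsilon)$ at each receiver. Both are below the budget by a positive multiple of $n$. A node that would exceed its budget stops transmitting, and by the law of large numbers this has vanishing probability. Fixing a good realization of the codebooks and of $\Theta_{B+1}$ proves the lower bound in (5). ∎

## Appendix B: The Cutset Bound

Write $a=\sqrt P$, $\mathbf X=(X_1,\dots,X_K)^T$, and $S_k=aX+(\mathbf H\mathbf X)_k$. Apply the cutset bound [18, Th. 18.1] to the cuts that isolate one receiver. For any achievable $R$, there is an input distribution with second moments at most one such that, for all $k$ and all real $t$,
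$$R\le I(X,\mathbf X;Y_k\mid X_k)\le\mathscr C\big(\mathbb E|S_k-tX_k|^2\big).$$

Let $\bar X=K^{-1}\sum_kX_k$, and set
$$x=\operatorname{Re}\mathbb E[X\bar X^*],\qquad q=K^{-1}\mathbb E[\mathbf X^*\mathbf H\mathbf X],\qquad t=ax+q.$$
Then $t$ is the average over $k$ of $\operatorname{Re}\mathbb E[S_kX_k^*]$. Coherence gives $\mathbf 1^*\mathbf H=\beta\mathbf 1^*$ and $\mathbf H^2\preceq\beta\mathbf H$. It follows that
$$\frac1K\sum_k\mathbb E|S_k-tX_k|^2\le a^2+2a\beta x+\beta q-t^2=a^2+a\beta x+\beta t-t^2.\tag{11}$$
Coherence also gives $\mathbf H\succeq\beta\mathbf 1\mathbf 1^*/K$, so $q\ge\beta\,\mathbb E|\bar X|^2\ge\beta x^2$.

If $t<0$, then $x<0$ and (11) is at most $a^2\le\Gamma$. If $t\ge0$, write $t=ar+\beta r^2$ with $r\ge0$. Since $t\ge ax+\beta x^2$, we have $x\le r$. Then (11) is at most
$$a^2+a\beta r+\beta t-t^2=(1-r^2)(a+\beta r)^2\le\Gamma.$$
Some receiver is at or below the average in (11), so $R\le\mathscr C(\Gamma)$. ∎

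## Appendix C: Weak Cooperation

We describe signals at their received scale. The transmitter then has power $P$ and each receiver has power $s$.

*Codebook generation.* Fix $\eta\in(0,P)$, $\theta>0$, and a grid $\mathcal T=\{0,\delta,\dots,J\delta\}$. Put
$$\omega=\frac1{K-1},\quad\sigma^2=1+P-\eta,\quad I_0=\mathscr C\Big(\frac\eta{\sigma^2}\Big),\quad I_1=\mathscr C\Big(\frac{(1+\omega)^2\eta}{\sigma^2}\Big).$$
A frame has $N$ data symbols. Draw $M=\lceil e^{NI_0+\theta\sqrt N}\rceil$ codewords $V(m)$ with independent $\mathcal{CN}(0,\eta)$ entries. All information quantities below are conditioned on this codebook. The transmitter sends $V(W)+X'$, where $W$ is uniform on $[1:M]$ and $X'$ has independent $\mathcal{CN}(0,P-\eta)$ entries. An outer code will select $(W,X')$.

For $t\in\mathcal T$, let $n_t=N-\lfloor t\sqrt N\rfloor$. Let $d_i^t=1$ for $i\le n_t$ and $d_i^t=1+\omega$ otherwise, and define
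$$Y_{k,i}^t=d_i^tV_i(W)+X_i'+Z_{k,i}.$$
Let $p_i^t$ denote the conditional and marginal output densities of this Gaussian channel, whose noise variance is $\sigma^2$. Set
$$\imath_k^t(m)=\sum_{i=1}^N\log\frac{p_i^t(Y_{k,i}^t\mid V_i(m))}{p_i^t(Y_{k,i}^t)}.$$
For $m\ne W$, the exponential of any partial sum has mean one.

*Relay encoding.* The following is done for $t=J\delta,\dots,\delta$, until a helper is appointed. After $n_t$ data symbols, receiver $k$ tests whether the first $n_t$ terms of $\imath_k^0(m)$ sum to more than $\log M+4\log N$ for some $m$. The transmitter then pauses for $K$ channel uses, one per receiver. A receiver whose test succeeded sends a pulse of energy $N^{1/4}$ in its slot. The first such receiver in a priority order becomes the helper, and sends $\omega V(m)$ during the remaining data symbols.

Let $T$ be the largest positive $t$ at which the true index passes the test at some receiver, with $T=0$ if there is none. By Markov's inequality, a false index passes some test with probability $O(N^{-4})$. Pulse detection errors have smaller order. Outside a failure event of probability $O(N^{-4})$, every receiver therefore knows $T$ and observes $Y_k^T$.

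*Information per frame.* Let $\Lambda=\sum_{t\in\mathcal T}\sum_{m\ne W}e^{\imath_k^t(m)}$, so that $\mathbb E\Lambda\le(J+1)M$. Bound the conditional entropy by the cross-entropy with weights proportional to $e^{\imath_k^T(m)}$:
$$\begin{aligned}
H(W\mid Y_k^T,T)&\le\mathbb E\log\big(1+\Lambda e^{-\imath_k^T(W)}\big)\\
&\le\mathbb E\log(1+\Lambda/M)+\mathbb E\big(\log M-\imath_k^T(W)\big)^+.
\end{aligned}$$
The first term is at most $\log(J+2)$. Replacing $(Y_k^T,T)$ by the actual observation $\mathcal O_k$ adds at most $\log2+O(N^{-4})\log M$. Hence
$$I(W;\mathcal O_k)\ge\mathbb E\min\{\log M,\imath_k^T(W)\}-O(1).\tag{12}$$

Given $W$, the receiver recovers $X'+Z_k$ exactly unless there is a failure. On failure, the error has norm at most a constant times $\max_m\|V(m)\|$, whose fourth moment is $O(N^2)$ because $\log M=O(N)$. By the Cauchy–Schwarz inequality, the mean squared error is $O(1/N)$. Linear estimation of $X'$ thus has total mean squared error at most $N(P-\eta)/\sigma^2+O(1)$. The Gaussian maximum-entropy bound gives
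$$I(X';\mathcal O_k\mid W)\ge N\log\sigma^2-O(1).\tag{13}$$

*Limit of long frames.* By the central limit theorem, the variables $(\imath_k^0(W)-NI_0)/\sqrt N$ converge jointly to exchangeable centered Gaussians $\xi_k$ of positive variance. Their correlation $\varrho$ lies in $[0,1)$. Indeed, given $(V_i(W),X_i')$, the summands at different receivers are independent, identically distributed and nonconstant.

The law of large numbers applies to the last $O(\sqrt N)$ summands. Put $D=(\max_k\xi_k-\theta)^+$ and $\tau=\max\{t\in\mathcal T:I_0t\le D\}$. Then, jointly in distribution,
$$T\to\tau,\qquad\frac{\imath_k^T(W)-NI_0}{\sqrt N}\to\xi_k+(I_1-I_0)\tau.$$
These variables are bounded in mean square because $\mathcal T$ is finite, so expectations converge too. Since $I_0+\log\sigma^2=\mathscr C(P)$, (12) and (13) yield
$$I(W,X';\mathcal O_k)\ge N\mathscr C(P)+\sqrt N\,(G-o(1)),\qquad G=\mathbb E\min\{\theta,\xi_1+(I_1-I_0)\tau\}.$$
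The total mean energy of the receivers is $\sqrt N\,(\omega^2\eta\,\mathbb E\tau+o(1))$, including pulses and failures. Reserving all pauses in advance adds only $JK$ channel uses.

*Outer code.* Group $K$ frames with independent codebooks and cyclically shifted priority orders, so that the receivers share the energy equally. Successive groups form a memoryless channel. Random coding over it achieves the smallest of the $K$ mutual informations. The energy constraints are enforced, and the codebooks fixed, as in Appx. A.

For small $s$, use these groups during the fraction of time allowed by the receivers' budget, and an ordinary Gaussian code otherwise. Letting $s\to0$ and then $N\to\infty$ gives
$$\liminf_{s\to0}\frac{C-\mathscr C(P)}s\ge\frac{KG}{\omega^2\eta\,\mathbb E\tau}.\tag{14}$$

*Choice of parameters.* Let $\delta\to0$ and $J\delta\to\infty$, and put $r=I_1/I_0-1$. By dominated convergence, we may substitute in (14)
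$$\mathbb E\tau=\mathbb ED/I_0,\qquad G=r\,\mathbb ED-\mathbb E(\xi_1-\theta+rD)^+.$$
Next let $\theta\to\infty$. Write $D_k=(\xi_k-\theta)^+$ and $e_\theta=\mathbb ED_1$. We claim that
$$\mathbb E\big[D_2\,\mathbb 1\{\xi_1+rD_2>\theta\}\big]=o(e_\theta).\tag{15}$$
The event $D_2>1$ contributes $o(e_\theta)$, by the Gaussian tail. When $0<D_2\le1$, the conditional law of $\xi_1$ given $\xi_2$ has fixed variance and mean at most $\varrho(\theta+1)$. Its probability of exceeding $\theta-r$ therefore tends to zero uniformly. This proves (15).

We also have the pointwise inequalities
$$\sum_kD_k-\sum_{k\ne l}D_k\,\mathbb 1\{\xi_l>\theta\}\le D\le\sum_kD_k,$$
$$(\xi_1-\theta+rD)^+\le(1+r)\Big(D_1+\sum_{k\ne1}D_k\,\mathbb 1\{\xi_1+rD_k>\theta\}\Big).$$
With (15), they give $\mathbb ED=(K+o(1))e_\theta$ and $G\ge((K-1)r-1-o(1))e_\theta$. The left side of (14) is thus at least
$$\frac{(K-1)I_1-KI_0}{\omega^2\eta}.$$
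As $\eta\to0$, this tends to
$$\frac{(K-1)(1+\omega)^2-K}{\omega^2(1+P)}=\frac{K(K-1)}{1+P}.\qquad∎$$

## Appendix D: Bounds on Existing Schemes

*Compress-forward.* Let $u=\sum_{k\ge2}1/(1+\Delta_k)$. Since $\mathscr C(1/\Delta)\ge1/(1+\Delta)$, (6) implies
$$R-\mathscr C(P)\le\min\Big\{\frac{(K-1)s}{1+P}-u,\ \frac{Pu}{1+P}\Big\}.$$
Maximizing over $u$ gives (7). For $R\ge0$, the first line of (6) also gives $u\le\mathscr C(P+Ks)$. Substituting this in the second line gives (8).

*Linear relaying.* Treat signals as vectors of length $n$. Each receiver sends $X_k=\mathbf FY_k$, with $\mathbf F$ strictly lower triangular. Adding a receiver's own input to its output preserves this form.

Let $\bar Y$ and $\bar Z$ be the averages over the receivers, and put $\mathbf A=\mathbf I-\beta\mathbf F$ and $\mathbf\Omega=\mathbb E[\bar Y\bar Y^*]$. Then
$$\mathbf A\bar Y=\sqrt P\,X+\bar Z,\qquad\det\mathbf A=1.$$
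Moreover, $Y_k-\bar Y=Z_k-\bar Z$ is independent of $\bar Y$ and has covariance $(1-1/K)\mathbf I$. Strict causality gives $h(Y_k\mid X)\ge n\log(\pi e)$, so
$$I(X;Y_k)\le\log\det(\mathbf I+\mathbf\Omega).$$

The power constraint is $\operatorname{Tr}\mathbf F\mathbf\Omega\mathbf F^*+(1-1/K)\operatorname{Tr}\mathbf F\mathbf F^*\le n$. Together with $\operatorname{Tr}\mathbf F=0$, it gives
$$\operatorname{Tr}\mathbf A\mathbf\Omega\mathbf A^*\le n(P+1),\quad\operatorname{Tr}\mathbf A^*\mathbf A\le n(1+2\lambda),\quad\operatorname{Tr}\mathbf\Omega\le2n(P+1+\lambda).$$
Apply $|\det\mathbf U\mathbf V^*|^2\le\det(\mathbf U\mathbf U^*)\det(\mathbf V\mathbf V^*)$ to $\mathbf U=[\mathbf I,\ \mathbf A\mathbf\Omega^{1/2}]$ and $\mathbf V=[\mathbf A^*,\ \mathbf\Omega^{1/2}]$. Since $\mathbf U\mathbf V^*=\mathbf A(\mathbf I+\mathbf\Omega)$,
$$\det(\mathbf I+\mathbf\Omega)^2\le\det(\mathbf I+\mathbf A\mathbf\Omega\mathbf A^*)\det(\mathbf A^*\mathbf A+\mathbf\Omega)\le(2+P)^n(3+2P+4\lambda)^n.$$
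The last step is the arithmetic–geometric mean inequality. Fano's inequality now gives (9). ∎
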